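\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Reg}{\mathscr{R}}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \emph{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{property}[theorem]{Property}

\title{\LARGE\bf The Price of Dropping Optimism: A Sharp Robustness Threshold for Linear Bandits over Spherical Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On spherical action sets, Thompson sampling (TS) and upper confidence bound (UCB) algorithms attain order-optimal regret with a constant exploration radius, which is too small to guarantee optimism. We determine what such a radius gives up. We let the mean reward deviate from a linear function by a small fraction of the suboptimality gap, and show that in every dimension, robustness to such errors has a threshold at a radius of order $\sqrt{\log\log t}$. Above the threshold, TS, box UCB and LinUCB keep $\Ot(\sqrt T)$ regret with high probability, at an error level that does not shrink with the horizon. Below it, an arbitrarily small error destroys this rate almost surely, and for a constant radius the regret is almost surely $T^{1-o(1)}$ along a subsequence. We then show that an error as mild as a small constant added to all rewards can be ruinous. In every dimension, with positive probability, TS turns into a cyclic coordinate descent with ever longer pauses. Its actions converge to the optimum, yet its regret is of exact order $T/(\log T)^\gamma$ for an explicit $\gamma$.
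\end{abstract}

\section{Introduction}
Every learning agent acts on a model, and the model is rarely exact. An exploration rule should therefore be judged both by its regret when the model holds and by how much of that performance survives a small modeling error. For linear bandits on the sphere, the first question has a clean answer. G\"u\c{c}l\"u, Bose and Birge \cite{gbb} showed that linear Thompson sampling (TS) and a box-shaped variant of UCB owe their regret rate to a self-correcting growth of the design matrix, and that optimism plays no part in the argument. They accordingly propose a constant exploration radius in place of the usual confidence radius, and it performs better in their experiments. This paper addresses the second question. A larger radius turns out to buy robustness, and we find the order of the smallest radius that does so.

An agent picks $a_t$ from the unit sphere $\mathcal A\subset\mathbb R^n$ and observes $Y_t=f(a_t)+\varepsilon_t$. Its regret is $\Reg(T):=\sum_{t\le T}(\max f-f(a_t))$. The agent treats $f$ as linear. With $\lambda>0$ and a \emph{radius} $\rho_t>0$, it computes
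\begin{align}
V_t=\lambda I_n+\sum_{s\le t}a_sa_s^\top,\qquad
\widehat\theta_{t+1}=V_t^{-1}\sum_{s\le t}a_sY_s,\qquad
\widetilde\theta_t=\widehat\theta_t+\rho_tV_{t-1}^{-1/2}\eta_t,
\label{eq:policy}
\end{align}
and plays $a_t=\widetilde\theta_t/\|\widetilde\theta_t\|$. Gaussian TS \cite{al} draws $\eta_t\sim\mathcal N(0,I_n)$. LinUCB \cite{aps} chooses $\eta_t$ to maximize $\|\widetilde\theta_t\|$ over the unit ball. Box UCB \cite{gbb} does the same over the cube $[-1,1]^n$ in the eigenbasis of $V_{t-1}$.

We measure the modeling error as in \cite{lyw}. The reward has \emph{gap-adjusted misspecification of level} $\alpha<1$ if, for some $\theta^\star\neq0$, the deviation $d(a):=f(a)-\theta^{\star\top}a$ satisfies
\begin{align}
|d(a)|\le\alpha\big(\|\theta^\star\|-\theta^{\star\top}a\big)
=\frac{\alpha\|\theta^\star\|}{2}\|a-a^\star\|^2\quad\text{for all }a\in\mathcal A,
\label{eq:gam}
\end{align}
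where $a^\star:=\theta^\star/\|\theta^\star\|$. Such an error changes neither the optimal action nor its value. For example, a linear reward with a small constant offset, $f(a)=\theta^\top a+b$, satisfies \eqref{eq:gam} with $\theta^\star=(1+b/\|\theta\|)\theta$ and $\alpha=|b|/(\|\theta\|+b)$.

To see why the radius matters, write
\begin{align}
\widehat\theta_{t+1}-\theta^\star
=\underbrace{V_t^{-1}\sum_{s\le t}a_s\varepsilon_s}_{\text{noise}}
+\underbrace{V_t^{-1}\sum_{s\le t}a_sd(a_s)}_{\text{bias}}
-\lambda V_t^{-1}\theta^\star .
\label{eq:decomp}
\end{align}
Self-correction normally spreads the actions over a distance $x\simeq\sqrt{\rho_t}\,t^{-1/4}$ around $a^\star$. The smallest eigenvalue of $V_t$ is then about $tx^2$, and the bias is about $\alpha tx^3/(tx^2)=\alpha x$, a harmless fraction of the spread. Occasionally, however, noise holds the actions at a distance from $a^\star$ that is much larger than their spread, and then the bias can take over. Heuristically, this has probability $e^{-\Theta(\rho_t^2)}$ per doubling of time. These probabilities stop being summable at $\rho_t^2\simeq\log\log t$. With an exact model, the algorithm recovers from each such episode. With an inexact one, it need not.

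Self-correction on curved action sets was developed in \cite{lt,ajp,gbb}. Recently, Ben Yahmed et al.\ \cite{byajc} obtained guarantees for LinUCB on such sets for every positive radius, and showed that small radii fail on a polytope. These guarantees assume an exactly linear reward. Errors that are only uniformly small can force linear regret \cite{gcg,lsw}. Under \eqref{eq:gam} and for general action sets, LinUCB is known to attain $\Ot(\sqrt T)$ regret when $\alpha=\Ocal(1/(n\sqrt{\log T}))$ \cite{lyw,lqybw}. Levels that do not vanish with $T$ have required specially designed algorithms \cite{lqybw,ltww}. In dynamic pricing, Besbes and Zeevi \cite{bz} showed that a wrong linear model can suffice when it is refitted to recent data, whereas \eqref{eq:policy} retains all data. Our lower bound on the radius sums over disjoint alternatives, in the spirit of the iterated-logarithm bounds of sequential testing \cite{farrell,jmnb}. The alternation of long pauses and short jumps in Section~\ref{sec:offset} resembles bursting in adaptive control \cite{anderson}.

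Our results hold in every dimension $n\ge2$. We establish that (i) a radius $C\sqrt{\log\log t}$ makes every self-correcting policy, including the three above, robust to a constant level $\alpha$ (Theorem~\ref{thm:robust}); (ii) a radius $o(\sqrt{\log\log t})$ makes every such policy fail almost surely at arbitrarily small $\alpha$ (Theorem~\ref{thm:necessary}); and (iii) under an arbitrarily small constant offset, TS has regret of exact order $T/(\log T)^\gamma$ with positive probability (Theorem~\ref{thm:offset}). All policies run without a horizon-dependent phase of forced exploration.

\section{A Framework for Regret Bounds under Misspecification}
\label{sec:framework}

In this section, we state two properties of a policy and show that, with a large enough radius, they yield a regret bound under \eqref{eq:gam}.

We write $\|z\|_Q=\sqrt{z^\top Qz}$. The smallest eigenvalue of $V_t$ is $\lambda_{\min,t}$, with unit eigenvector $v_{\min,t}$. The symbols $\E_{t-1}$ and $\Pb_{t-1}$ condition on the history before round $t$. Positive constants $c,C$ may change from line to line. In this section they depend only on $n,\sigma,\lambda,\|\theta^\star\|$ and the constant $c_0$ below. Later they may also depend on $f$ and on the radius.

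\begin{assumption}\label{ass}
The function $f$ is bounded and measurable, and $n\ge2$. Each $\varepsilon_t$ is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the past and of $\eta_t$. The radius is deterministic and nondecreasing, and $\rho_t^2/\log(et)$ is nonincreasing.
\end{assumption}

\begin{property}[Concentration]\label{p1}
After every history, $\E_{t-1}\exp(c_0\|\eta_t\|^2)\le2$, and $\widetilde\theta_t\ne0$ almost surely.
\end{property}

\begin{property}[Excitation]\label{p2}
After every history, $\Pb_{t-1}\big\{\|\widetilde\theta_t\|_{V_{t-1}^{-1}}\ge c_0\rho_t/\lambda_{\min,t-1}\big\}\ge c_0$.
\end{property}

Assumption~\ref{ass} is in force throughout. We call a policy of the form \eqref{eq:policy} \emph{self-correcting} if it has both properties for some $c_0>0$.

\begin{lemma}\label{lem:algs}
Gaussian TS, box UCB and LinUCB are self-correcting, with $c_0$ depending only on $n$.
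\end{lemma}
\begin{proof}
The moment bound is immediate. Drop the time indices. The inequality $|v_{\min}^\top\widetilde\theta|\ge\rho/\sqrt{\lambda_{\min}}$ holds with probability above $0.15$ for TS, and always for box UCB. It implies $\|\widetilde\theta\|_{V^{-1}}\ge\rho/\lambda_{\min}$.

For LinUCB, the maximizer lies on the boundary of the ellipsoid, and $\widetilde\theta=\mu V(\widetilde\theta-\widehat\theta)$ for some $\mu>0$. Any other boundary point $\widetilde\theta+h$ has $2h^\top V(\widetilde\theta-\widehat\theta)=-\|h\|_V^2$. Hence
$0\ge\|\widetilde\theta+h\|^2-\|\widetilde\theta\|^2=\|h\|^2-\mu\|h\|_V^2$.
The directions of $\pm h$ are dense, so $\mu\ge1/\lambda_{\min}$. Finally, $\|\widetilde\theta\|_{V^{-1}}=\mu\rho$.
\end{proof}

We use the self-normalized inequality of \cite[Theorem 1]{aps}. Let $H\succ0$ be determined at time $r$, and let $W_t=\sum_{r<s\le t}a_sa_s^\top$. With conditional probability at least $1-\delta$, for all $t\ge r$,
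\begin{align}
\Big\|\sum_{r<s\le t}a_s\varepsilon_s\Big\|^2_{(H+W_t)^{-1}}
\le\sigma^2\big(2\log(1/\delta)+\log\det(I_n+H^{-1}W_t)\big).
\label{eq:sn}
\end{align}
Set $\xi_t:=\|\sum_{s\le t}a_s\varepsilon_s\|_{V_t^{-1}}$. Apply \eqref{eq:sn} with $r=0$ to the pairs $(2^{-i}H,2^{-i}\delta)$ for $i\ge1$, and choose $2^i\in[N,2N)$. This shows that for a fixed $H$, with probability at least $1-\delta$,
\begin{align}
\xi_t^2\le C\log(N/\delta)\quad\text{for all $t$ and all $N\ge2$ such that }H/N\preceq V_t\preceq NH.
\label{eq:sn2}
\end{align}

Fix $C_0$ with $2e^{-c_0C_0^2}\le c_0/2$. A round is \emph{good} if the event in Property~\ref{p2} occurs and $\|\eta_t\|\le C_0$. This has conditional probability at least $c_0/2$. The letter $m$ always denotes a power of two, and $B_m$ is the block of rounds in $(m/2,m]$. The block is \emph{rich} if it has at least $c_0m/8$ good rounds. By Azuma's inequality, this fails with probability at most $e^{-cm}$. For a unit vector $u$, define
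\[
H_m(u):=m\,uu^\top+\rho_m\sqrt m\,I_n,\qquad y_m:=\rho_m\sqrt m/\lambda_{\min,m}.
\]
The next lemma shows how an accurate estimate drives $V_m$ toward $H_m(u)$.

\begin{lemma}\label{lem:design}
Let $c\le\|\theta\|\le C$, $u=\theta/\|\theta\|$, $m\ge\max\{2,\rho_m^2\}$ and $K,A,y\ge1$.
\begin{enumerate}
\item[(a)] If $s\in B_m$ and $\|\widehat\theta_s-\theta\|_{V_{s-1}}\le K\rho_m$, then
$\|a_s-u\|^2\le C(K+\|\eta_s\|)^2y_{m/2}\,\rho_m/\sqrt m$.
If $s$ is also good, then $\|a_s\|^2_{V_{s-1}^{-1}}\ge c\min\{\rho_m^2/\ell^2,\,1/(K^2\ell)\}$, where $\ell=\lambda_{\min,s-1}$.
\item[(b)] If $B_m$ is rich and $\|\widehat\theta_s-\theta\|_{V_{s-1}}\le K\rho_m$ throughout it, then
$y_m\le1+CK^2\log(\det V_m/\det V_{m/2})$.
\item[(c)] If $m/2\le s\le m$, $\sum_{r\le s}\|a_r-u\|^2\le A\rho_m\sqrt m$ and $\lambda_{\min,s}\ge\rho_m\sqrt m/y$, then
$H_m(u)/(CAy)\preceq V_s\preceq 2AH_m(u)+\lambda I_n$.
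\end{enumerate}
\end{lemma}
\begin{proof}
In (a), we have $\|\widetilde\theta_s-\theta\|\le(K+\|\eta_s\|)\rho_m/\sqrt\ell$. The first claim follows from $\|a_s-u\|\le2\|\widetilde\theta_s-\theta\|/\|\theta\|$ and $\rho_{m/2}\ge c\rho_m$. On a good round, $\|\widetilde\theta_s\|^2\le C(1+K^2\rho_m^2/\ell)$ and $\|\widetilde\theta_s\|^2_{V_{s-1}^{-1}}\ge c\rho_m^2/\ell^2$. This gives the second claim.

Round $s$ multiplies $\det V$ by $1+\|a_s\|^2_{V_{s-1}^{-1}}\le1+1/\lambda$. Summing (a) over the good rounds therefore gives $\log(\det V_m/\det V_{m/2})\ge c\min\{y_m^2,y_m/K^2\}$, which proves (b).

For (c), sum the inequalities $aa^\top\preceq2uu^\top+2\|a-u\|^2I_n$ and $uu^\top\preceq2aa^\top+2\|a-u\|^2I_n$ over the actions, and use $\rho_m\sqrt m\,I_n\preceq yV_s$.
\end{proof}

\begin{theorem}\label{thm:robust}
There are $\alpha_0,c,C>0$ such that the following holds. Suppose the policy is self-correcting and $f$ satisfies \eqref{eq:gam} with $\alpha\le\alpha_0$. Then for every $T\le\infty$, with probability at least
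\[
1-C\sum_{k\ge0:\,2^k\le T}\exp(-c\rho_{2^k}^2),
\]
we have $\|\widehat\theta_t-\theta^\star\|_{V_{t-1}}\le\rho_t$ and $\Reg(t)\le C\rho_t\sqrt t$ for all $t\le T$.
\end{theorem}
\begin{proof}
We may assume that $\rho_1$ exceeds a large constant, since otherwise the claim is empty for large $C$. Let $t_0$ be the first power of two with $t_0\ge\rho_{t_0}^2$. Then $t\le2\rho_t^2$ for $t\le t_0$, and $t\ge\rho_t^2$ afterward. Write $x_s=\|a_s-a^\star\|$ and $H_m=H_m(a^\star)$. Let $c_1$ be a small constant.

\step{Step 1. The good event.}
For each $m$ with $t_0\le m<2T$, we require that $B_m$ is rich, that \eqref{eq:sn2} holds for $H_m$ with $\delta=e^{-c_1\rho_m^2}$, and that
\begin{align}
\sum_{s\in B_m}U_s\le Cm,\qquad U_s:=\min\{\|\eta_s\|^4,\,m/\rho_m^2\}.
\label{eq:trunc}
\end{align}
We also require \eqref{eq:sn2} for $H=I_n$ with $\delta=e^{-c_1\rho_1^2}$.

To bound the probability of \eqref{eq:trunc}, put $D=\sqrt m/\rho_m$. Since $U_s/D\le\|\eta_s\|^2$, Property~\ref{p1} and $e^x\le1+xe^x$ give $\E_{s-1}\exp(c_0U_s/(2D))\le1+C/D$. Thus \eqref{eq:trunc} fails with probability at most $e^{-m/D}\le e^{-\rho_m^2}$. The good event has the stated probability, and we work on it.

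For $t\le t_0$, the bias in \eqref{eq:decomp} has $V_t$-norm at most $(\sum_{s\le t}d(a_s)^2)^{1/2}\le C\alpha\rho_t$. Also, $\xi_t^2\le C(c_1\rho_1^2+\log(C\rho_t))$. Hence the estimation bound holds through round $t_0+1$. We now suppose that it holds through a round $t>t_0$, and prove it for round $t+1$.

\step{Step 2. Controlling the design.}
First, $y_{t_0}\le C$. This is clear if $\lambda_{\min,t_0}\ge\rho_{t_0}^2$. Otherwise, by Lemma~\ref{lem:design}(a), each good round of $B_{t_0}$ multiplies $\det V$ by at least $1+c/\lambda_{\min}$, and so raises $(\det V)^{1/n}$ by at least $c$. Then $\det V_{t_0}\ge(ct_0)^n$ and $\|V_{t_0}\|\le t_0+\lambda$, which give $\lambda_{\min,t_0}\ge ct_0$.

We claim that $y_m\le\bar y$ for all $t_0\le m\le t$, where $\bar y$ is a large constant. Let $t_0<m<2t$, and assume the claim for smaller powers of two. Lemma~\ref{lem:design}(a) and $x_s\le2$ give $x_s^4\le C\bar y^2(1+U_s)\rho_m^2/s$ for $t_0<s\le\min\{m,t\}$. By \eqref{eq:trunc}, the sum of these terms over each block is at most $C\bar y^2\rho_m^2$. H\"older's inequality on each block then gives
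\begin{align}
\sum_{s\le\min\{m,t\}}x_s^2\le C\bar y\rho_m m^{1/2},\qquad
\sum_{s\le\min\{m,t\}}x_s^3\le C(\bar y\rho_m)^{3/2}m^{1/4}.
\label{eq:moments}
\end{align}
The first $t_0$ rounds fit within these bounds because $t_0\le2\rho_{t_0}^2$. By Lemma~\ref{lem:design}(c),
\begin{align}
H_m/(C\bar y^2)\preceq V_s\preceq C\bar yH_m\quad\text{for }m/2\le s\le\min\{m,t\}.
\label{eq:shape}
\end{align}
If $m\le t$, Lemma~\ref{lem:design}(b) now yields $y_m\le1+C\log(C\bar y)\le\bar y$. This proves the claim, with $\bar y$ independent of $\alpha$ and $c_1$.

\step{Step 3. Closing the induction.}
Take $m$ with $t\in B_m$. We have $\|a_s\|_{H_m^{-1}}\le m^{-1/2}+x_s(\rho_m\sqrt m)^{-1/2}$ and $|d(a_s)|\le C\alpha x_s^2$. Hence \eqref{eq:moments}, \eqref{eq:shape} and \eqref{eq:sn2} give
\[
\Big\|\sum_{s\le t}a_sd(a_s)\Big\|_{V_t^{-1}}\le C\alpha\rho_m,
\qquad \xi_t^2\le C(c_1\rho_m^2+1).
\]
For small $\alpha_0$ and $c_1$ and large $\rho_1$, \eqref{eq:decomp} yields $\|\widehat\theta_{t+1}-\theta^\star\|_{V_t}\le\rho_{t+1}$. This completes the induction. The regret bound follows from \eqref{eq:moments} for $t>t_0$, and from $t\le2\rho_t^2$ otherwise.
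\end{proof}

In particular, the radius $\rho_t^2=C\log(e\log(et)/\delta)$ gives regret $\Ocal(\rho_t\sqrt t)$ at all times, with probability at least $1-\delta$. A horizon-dependent radius $C\sqrt{\log T}$ gives regret $\Ocal(\sqrt{T\log T})$ with probability at least $1-1/T$, and hence in expectation. In both cases $\theta^\star$ stays in the ellipsoid of radius $\rho_t$, so the two UCB algorithms are optimistic.

\section{Analysis of Small Exploration Radii}
\label{sec:small}

We now show that the order $\sqrt{\log\log t}$ cannot be lowered. Let
\[
\bar\theta_t:=V_t^{-1}\sum_{s\le t}a_sf(a_s)
\]
be the noiseless fit, so that $\|\widehat\theta_{t+1}-\bar\theta_t\|_{V_t}=\xi_t$. We first record that information growth needs no model at all.

\begin{lemma}\label{lem:free}
For a self-correcting policy and any bounded $f$, almost surely, for all large $m$ and $t$, the block $B_m$ is rich and
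\[
\sum_{s\in B_m}\|\eta_s\|^6\le Cm,\qquad
\|\eta_t\|+\xi_t\le\log t,\qquad
\lambda_{\min,t}\ge c\sqrt t/\log t .
\]
\end{lemma}
\begin{proof}
By Chebyshev's inequality for martingales, the bound on sixth moments fails with probability at most $C/m$. All claims but the last then follow from Property~\ref{p1}, the Borel--Cantelli lemma, and \eqref{eq:sn2} with $H=I_n$.

On a good round $s\in B_m$, write $V=V_{s-1}$. Since $\|\bar\theta_{s-1}\|_V\le\sqrt m\sup|f|$, we have $\|\widetilde\theta_s\|_V\le C\sqrt m$. Thus $\|\widetilde\theta_s\|=\widetilde\theta_s^\top a_s\le C\sqrt m\|a_s\|_{V^{-1}}$, and
\[
c/\lambda_{\min,m}\le\|\widetilde\theta_s\|_{V^{-1}}\le C\sqrt m\,\|a_s\|_{V^{-1}}^2 .
\]
Sum over the good rounds, and use $\sum_{s\le m}\|a_s\|^2_{V_{s-1}^{-1}}\le C\log m$.
\end{proof}

So the initialization condition of \cite{gbb} holds automatically for large horizons, and their information growth holds up to a logarithm. The failures below occur in spite of both.

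\begin{theorem}\label{thm:necessary}
Suppose $\rho_t=o(\sqrt{\log\log t})$. For all $\alpha,\delta\in(0,1)$, there is a continuous $f$ satisfying \eqref{eq:gam} with $\|\theta^\star\|=1$ such that every self-correcting policy with this radius has, almost surely,
\[
\Reg(T)\ge\sqrt T\exp\big((\log T)^{1-\delta}\big)\quad\text{for infinitely many }T.
\]
If the radius is bounded, $f$ can be chosen so that $\limsup_T\log\Reg(T)/\log T=1$ almost surely.
\end{theorem}
\begin{proof}
We may assume $\alpha\le1/4$. For the first claim, let $t_j=2^{j^p}$ with an integer $p>1/\delta$. For the second, let $t_j=2^{j!}$. In both cases $\rho_{t_j}^2=o(\log j)$, and $\Gamma_j:=t_{j+1}/t_j$ increases faster than any power of $\log t_{j+1}$.

Fix a unit vector $a^\star=\theta^\star$. Choose unit vectors $u_j$ with
\[
\|u_j-a^\star\|^2=X_j^2:=\rho_{t_j}/\sqrt{t_j},\qquad\text{and set}\qquad\theta_j:=(a^{\star\top}u_j)u_j .
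\]
Then $|(\theta_j-a^\star)^\top a|\le X_j\|a-u_j\|$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Define
\[
f(a)=a^{\star\top}a+\sum_{j\ge j_0}\chi\!\left(\frac{8\|a-u_j\|}{\alpha X_j}\right)(\theta_j-a^\star)^\top a .
\]
The $j$th term is supported on a cap around $u_j$, and these caps are disjoint for large $j_0$. On cap $j$, we have $|d(a)|\le\alpha X_j^2/4$ and $1-a^{\star\top}a\ge X_j^2/4$. Hence \eqref{eq:gam} holds. More generally, $f(a)=\theta_j^\top a$ when $\|a-u_j\|\le\alpha X_j/8$, and $|f(a)-\theta_j^\top a|\le C(X_j+\|a-u_j\|)^2$ everywhere. Therefore
\begin{align}
|f(a)-\theta_j^\top a|\le C\|a-u_j\|^3/X_j\quad\text{for all }a\in\mathcal A .
\label{eq:cubic}
\end{align}

Let $w_j:=\log(\rho_{t_j}^{-2}\log j)$. Then $w_j\to\infty$, and $\rho_{t_j}^2w_j^C=o(\log j)$ for every $C$. With $t=t_j$, define the event
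\[
\mathcal C_j:=\Big\{\|\widehat\theta_{t+1}-a^\star\|_{V_t}\le w_j\rho_t,\quad H_t(a^\star)/w_j\preceq V_t\preceq w_jH_t(a^\star)\Big\}.
\]
For a small constant $c_1$, define the low-regret event
\[
\mathcal L:=\big\{\text{for all large $j$ and all }s\ge t_j\Gamma_j^{0.01},\ \ \Reg(s)\le c_1sX_j^2\big\}.
\]
Outside $\mathcal L$, for infinitely many $j$ there is an $s\ge t_j\Gamma_j^{0.01}$ with $\Reg(s)\ge cs/\sqrt{t_j}$. For the first sequence, such an $s$ has $\log(s/t_j)\ge c(\log s)^{1-1/p}$. For the second, it has $t_j=s^{o(1)}$. It therefore suffices to prove $\Pb(\mathcal L)=0$. We show in Step 1 that $\liminf_j\Pb(\mathcal C_j)=0$, and in Steps 2 and 3 that $\liminf_j\Pb(\mathcal C_j)\ge\Pb(\mathcal L)$.

\step{Step 1. The events $\mathcal C_j$ must be rare.}
Fix a large $j$ and a history in $\mathcal C_j$. Write $t=t_j$, $w=w_j$ and $H_m=H_m(u_j)$. Since $tX_j^2=\rho_t\sqrt t$, the matrices $H_t$ and $H_t(a^\star)$ are within a constant factor of each other, and $\|\theta_j-a^\star\|_{H_t}\le C\rho_t$.

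Let $\Pb'$ be the law of the future if the mean reward from round $t+1$ on is $\theta_j^\top a$. Put $D_s=\log(\det V_s/\det V_t)$. With $\Pb'$-probability at least $1/2$, all later blocks are rich and satisfy $\sum_{B_m}\|\eta_s\|^6\le Cm$, and \eqref{eq:sn} with $H=V_t$ gives
\[
\|\widehat\theta_{s+1}-\theta_j\|_{V_s}\le Cw\rho_t+\sigma\sqrt{2\log4+D_s}\quad\text{for all }s\ge t.
\]

On this event, we claim that $D_s\le w+ni$ whenever $s\in B_m$ and $m=2^it$. Up to and including the first violation, Lemma~\ref{lem:design}(b) on the completed blocks gives $y_{m/2}\le(w+i)^C$. Lemma~\ref{lem:design}(a) then gives
\begin{align}
\|a_s-u_j\|^2\le(w+i)^C(1+\|\eta_s\|^2)\rho_m/\sqrt m .
\label{eq:near}
\end{align}
Summing $a_sa_s^\top\preceq2u_ju_j^\top+2\|a_s-u_j\|^2I_n$ yields $V_s\preceq(w+i)^C2^iH_t$. Since $V_t\succeq cH_t/w$, we get
\[
D_s\le ni\log2+C\log(w+i)<w+ni .
\]
So there is no violation, and \eqref{eq:near} holds forever. In particular, $a_s\to u_j$. Moreover, \eqref{eq:cubic} and $\rho_m^2\le(1+i)\rho_t^2$ imply
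\[
\sum_{s>t}\big(f(a_s)-\theta_j^\top a_s\big)^2
\le\frac{C}{X_j^2}\sum_{i\ge1}\frac{(w+i)^C\rho_t^3}{\sqrt{2^it}}
\le\rho_t^2w^C=:Z^2 .
\]

We now change measure. Stop the likelihood ratio of the true law with respect to $\Pb'$ just before the running sum on the left would exceed $Z^2$. The stopped ratio is bounded in $L^2(\Pb')$, so its limit is the density of the true law on the event of never stopping. Its logarithm is a martingale of variance at most $Z^2/\sigma^2$, minus a term of size at most $Z^2/(2\sigma^2)$. By Chebyshev's inequality,
\[
\Pb\{a_s\to u_j\mid\text{history}\}\ge\tfrac14\exp\big(-2Z/\sigma-Z^2/(2\sigma^2)\big)\ge1/j,
\]
because $Z^2=o(\log j)$. The events $\{a_s\to u_j\}$ are disjoint. Hence $\sum_j\Pb(\mathcal C_j)/j<\infty$, and $\liminf_j\Pb(\mathcal C_j)=0$.

\step{Step 2. Low regret removes the bias of earlier caps.}
Work on $\mathcal L$ and on the event of Lemma~\ref{lem:free}. Let $Q_s=\|\bar\theta_s-a^\star\|_{V_s}^2$ and $h_s=f(a_s)-\bar\theta_{s-1}^\top a_s$. Expanding $\bar\theta_s=\bar\theta_{s-1}+h_sV_s^{-1}a_s$ gives
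\begin{align}
Q_s-Q_{s-1}=d(a_s)^2-\frac{h_s^2}{1+\|a_s\|^2_{V_{s-1}^{-1}}}.
\label{eq:energy}
\end{align}
The identity $a^{\star\top}V_s\bar\theta_s=\sum_{r\le s}(a^{\star\top}a_r)f(a_r)$ gives $(s+\lambda)\|\bar\theta_s\|\ge s-C\Reg(s)$.

Suppose that $i$ is large, $s\ge t_i\Gamma_i^{0.01}$, and $a_s$ lies in cap $i$. By Lemma~\ref{lem:free},
\[
\|\widetilde\theta_s-\bar\theta_{s-1}\|^2\le(\log s)^C/\sqrt s=o(X_i^2).
\]
Thus $\bar\theta_{s-1}^\top a_s\ge1-(Cc_1+o(1))X_i^2$. For small $c_1$, it follows that $h_s\le-X_i^2/8$, whereas $|d(a_s)|\le X_i^2/16$. So the increment \eqref{eq:energy} is negative. The same holds eventually for each of the finitely many remaining caps, since $\Reg(s)=o(s)$ on $\mathcal L$.

Now fix a large $j$. Write $t=t_{j+1}$, $\Gamma=\Gamma_j$, $H_m=H_m(a^\star)$ and $x_s=\|a_s-a^\star\|$. Apart from a finite random constant, each cap $i\le j$ raises $Q$ by at most $t_i\Gamma_i^{0.01}X_i^4\le\rho_t^2\Gamma^{0.01}$. Up to time $t$, the later caps together raise it by at most $tX_{j+1}^4=\rho_t^2$. Hence $Q_s\le\Gamma^{0.02}$, and Lemma~\ref{lem:free} gives
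\begin{align}
x_s^2\le\Gamma^{0.03}/\sqrt s\quad\text{for all }s\le t.
\label{eq:crude}
\end{align}

Let $N_m$ be the least $N\ge2$ such that $H_m/N\preceq V_s\preceq NH_m$ for all $s\in[m/2,m]$. Lemma~\ref{lem:design}(c) gives $N_m\le\Gamma^{0.04}$ for $t_j\le m\le t$. By \eqref{eq:crude}, the caps $i\le j$ are not visited between times $t_j\Gamma^{0.07}$ and $t$. Let $t\Gamma^{-1/2}\le m\le t$ and $s\in[m/2,m]$. The contribution of these caps to the bias at time $s$ has $V_s$-norm at most
\[
C\sqrt{N_m}\sum_{r\le t_j\Gamma^{0.07}}\big(x_r^2m^{-1/2}+x_r^3m^{-1/4}\big)\le C\Gamma^{0.085}(t_j/m)^{1/4}\le1 .
\]
The later caps contribute at most $(tX_{j+1}^4)^{1/2}=\rho_t\le C\rho_m$. For these $m$ and $s$, therefore,
\begin{align}
\|\widehat\theta_{s+1}-a^\star\|_{V_s}\le C\rho_m+\xi_s .
\label{eq:nobias}
\end{align}

\step{Step 3. Without bias, $\mathcal C_{j+1}$ is likely.}
Let $w=w_{j+1}$. Apply \eqref{eq:sn2} to every $H_m$ with $m\le t$, using $\delta=m/(tw)$. These bounds hold together with probability at least $1-2/w$. Define
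\[
\Xi:=\log w+\max_{t\Gamma^{-1/2}\le m\le t}\log(mN_m/t).
\]
For $m=2^{-i}t$ in this range, $\log N_m\le\Xi+i$. So \eqref{eq:nobias} allows us to use Lemma~\ref{lem:design} with $K^2=C(\Xi+i)$. Part (b) gives $y_m\le C(\Xi+i)^2$. Part (a) then gives
\[
\sum_{s\in B_m}x_s^2\le C(\Xi+i)^3\rho_m\sqrt m
\]
for all blocks in the range except the first.

If $m\ge t\Gamma^{-1/4}$, then by \eqref{eq:crude} the rounds not covered by this bound contribute at most $\sqrt m$ to $\sum_{s\le m}x_s^2$. Part (c) then gives $N_m\le C(\Xi+i)^5$. If $m<t\Gamma^{-1/4}$, we already have $mN_m/t\le1$. Altogether,
\[
\Xi\le\log w+C+5\log\Xi,
\]
so $\Xi\le2\log w$ for large $j$. Taking $i=0$ shows that $\mathcal C_{j+1}$ occurs. Since $w_j\to\infty$, we obtain $\liminf_j\Pb(\mathcal C_j)\ge\Pb(\mathcal L)$.
\end{proof}

\section{What Happens under a Constant Offset?}
\label{sec:offset}

The reward in Theorem~\ref{thm:necessary} has small local maxima, and one might hope that these are the only obstacle. A constant offset creates none. It does not even change the difference between the rewards of any two actions. Nevertheless, it can make the regret nearly linear.

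\begin{theorem}\label{thm:offset}
Let $f(a)=\theta^\top a+b$ with $0<|b|\le\|\theta\|/(250n)$, and set
\[
\gamma:=\frac{2\log\big|1+2\|\theta\|/b\big|}{\log(3/2)}.
\]
Run Gaussian TS with any radius satisfying Assumption~\ref{ass}. There are $c,C>0$ and an event of positive probability on which $a_t\to\theta/\|\theta\|$ and, for all large $T$,
\[
\frac{cT}{(\log T)^\gamma}\le\Reg(T)\le\frac{CT}{(\log T)^\gamma}.
\]
In particular, $\E\Reg(T)=T^{1-o(1)}$.
\end{theorem}

For small offsets, Theorem~\ref{thm:robust} gives expected regret $\Ocal(\sqrt{T\log T})$ on the same instance when the radius is tuned to the horizon.

The mechanism is as follows. Suppose the fit predicts the reward of its own greedy action correctly, and its least explored direction has information $\ell$. Exploration moves the fit by about $t/\ell^2$ in time $t$. This motion starts to amplify itself when it reaches $\ell/t$, that is, at time $t\simeq\ell^{3/2}$. The fit then jumps along that direction and, because of the offset, misses the optimum by a fixed fraction. The rounds spent at the old point now hold this direction in place with information $t$. The $n-1$ tangent directions take turns. Thus the error shrinks by only a constant factor while time is raised to the power $3/2$.

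We now set up the proof, using notation local to this section. Rescaling the rewards, the noise and the radius leaves the actions unchanged. We may therefore take
\[
f(a)=\kappa\,a^{\star\top}a-2\beta,\qquad \kappa=1+2\beta=\frac{\|\theta\|}{\|\theta\|+b},
\qquad q:=1-\frac{\kappa}{1+\beta}=\frac{b}{2\|\theta\|+b}.
\]
Let $\omega=(3/2)^{1/(n-1)}$ and $\nu=(\omega-1)/100$. Then $0<|\beta|\le\nu\le1/200$. From here on, $\theta$ denotes the noiseless fit in continuous time:
\[
a(t)=a_{\lceil t\rceil},\qquad V(t)=\lambda I_n+\int_0^taa^\top,\qquad\theta(t)=V(t)^{-1}\int_0^taf(a).
\]
Let $p(t)=\widetilde\theta_{\lceil t\rceil}-\theta(t)$. Define the prediction error at the greedy action by $e(\theta):=f(\theta/\|\theta\|)-\|\theta\|$. Then, exactly,
\begin{align}
\dot\theta=hV^{-1}a,\qquad h:=f(a)-\theta^\top a=e(\theta+p)+p^\top a .
\label{eq:flow}
\end{align}

We write $A\lesssim B$ or $A=\Ot(B)$ if $|A|\le(\log t)^CB$, and $A\approx B$ if $A\lesssim B\lesssim A$. The symbol $\asymp$ hides only constants. A quantity is \emph{negligible} if it is $\Ocal(t^{-c})$. All times are large, and $\|\theta-a^\star\|$ is below a small constant. The times and eigenvalues within one argument lie between fixed powers of each other.

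We work from a large time $T_0$ on, on the following event $\mathcal G$. For all $t>T_0$, we have $\|\eta_t\|+\xi_t\le\log t$. For all $t\ge2T_0$, at least $t/20$ rounds $s\in(t/2,t]$ satisfy
\[
|v_{\min,s-1}^\top\widetilde\theta_s|\ge\rho_1/\sqrt{\lambda_{\min,s-1}} .
\]
Given any history with $\xi_{T_0}\le1$, this event has probability at least $1/2$, by \eqref{eq:sn}, Gaussian tails and Azuma's inequality.

On $\mathcal G$, we have $\|p\|_V\lesssim1$ while $\theta$ is bounded. Suppose also that the second smallest eigenvalue of $V$ is at least twice the smallest on $[t/2,t]$. Then $\dot\lambda_{\min}=(v_{\min}^\top a)^2$, and $v_{\min}$ moves by $\Ocal(1/\lambda_{\min})$ in one round. Therefore
\begin{align}
\lambda_{\min}(t)-\lambda_{\min}(t/2)\ge ct/\lambda_{\min}(t).
\label{eq:excite}
\end{align}

To isolate a fixed unit direction $v$, let $\Pi=I_n-vv^\top$, and define
\[
K=(\Pi V\Pi)^+,\qquad\psi=v-KVv,\qquad S=\psi^\top V\psi=1/(v^\top V^{-1}v),\qquad z=\psi^\top a .
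\]
Here $+$ denotes the pseudoinverse. Block inversion and differentiation give
\begin{align}
V^{-1}=K+\psi\psi^\top/S,\qquad\dot\psi=-zKa,\qquad\dot S=z^2,\qquad\dot\theta=h\big(Ka+z\psi/S\big).
\label{eq:split}
\end{align}
Every vector splits as $\phi=(v^\top\phi)\psi+\phi_\perp$ with $\phi_\perp\perp v$, and
\begin{align}
\|\phi\|_V^2=S(v^\top\phi)^2+\|\phi_\perp\|_V^2 .
\label{eq:pyth}
\end{align}

The fit alternates between two states. It is \emph{at rest} at time $t_-$ if the following holds. Let $\theta_-=\theta(t_-)$ and $u=\theta_-/\|\theta_-\|$. Let $\ell$ be the smallest eigenvalue of $V(t_-)$, with eigenvector $v$. Put $s_0=1/(u^\top Ku)$ and $G=s_0Ku$, evaluated at $t_-$. We require
\begin{align}
\begin{gathered}
\|K\|\le\ell^{-1-50\nu},\qquad t_-\approx s_0\approx\ell^{3/2},\qquad |e(\theta_-)|+|v^\top u|\lesssim\ell^{-1/2},\\
\|G\|\lesssim1,\qquad|\nabla e(\theta_-)^\top G+1|\le3\nu,\qquad|v^\top a^\star|\gtrsim1 .
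\end{gathered}
\label{eq:rest}
\end{align}
The fit has \emph{landed} at time $t_+$, with parameters $(\ell,v)$, if the following holds at $t_+$. Let $\theta_+=\theta(t_+)$, $u_+=\theta_+/\|\theta_+\|$ and $L=1/\|K\|$. We require that $\psi-v$ and $e(\theta_+)$ are negligible, and that
\begin{align}
\begin{gathered}
L\ge\ell^{1+50\nu},\qquad t_+\approx\ell^{3/2},\qquad S\approx\ell^{1+\nu},\\
|v^\top u_+|\gtrsim1,\qquad
\Big|\frac{\nabla e(\theta_+)^\top v}{v^\top u_+}+1\Big|\le\frac{3\nu}2 .
\end{gathered}
\label{eq:land}
\end{align}

\begin{lemma}[Jump]\label{lem:jump}
On $\mathcal G$, a fit at rest at time $t_-$ lands at a time $t_+\approx t_-$ with the same $(\ell,v)$. With $X=\|\theta_--a^\star\|$, the vector $\theta_+-\theta_--\zeta_*v$ is negligible for some
\[
\zeta_*=(1-q)\,v^\top a^\star+\Ocal(X^3).
\]
On $[t_-,t_+]$, we have $\|a-u\|=\Ocal(X)$ and $\int\|a-u\|^2\lesssim\ell^{1+\nu}$. Moreover, $a-u$ is negligible except during the last $\Ot(\ell^{4/3})$ units of time.
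\end{lemma}
\begin{proof}
All integrals start at $t_-$, and $\nabla e$ is evaluated at $\theta_-$. Put
\[
P=\|\theta_-\|,\quad g=\kappa v^\top a^\star,\quad\zeta=v^\top(\theta-\theta_-),\quad I=S-\ell,\quad y=\Pi(a-u),\quad s=s_0+t-t_- .
\]
Then $I=\int z^2$, $\dot\zeta=hz/S$, $P=1+\Ocal(X^2)$ and $P\nabla e^\top v=g+\Ot(\ell^{-1/2})$. Since $G\perp v$ and $u^\top G=1$,
\[
\Pi VG=s_0\Pi u+\int\Pi a\,(a^\top G)=s\Pi u+\Ot\Big(\int\|y\|\Big).
\]
Applying $K$, whose norm is nonincreasing, gives
\begin{align}
Ka=\frac Gs+\Ot\Big(\ell^{-1-50\nu}\Big(\|y\|+\frac1s\int\|y\|\Big)\Big).
\label{eq:Ka}
\end{align}

\step{Step 1. The slow phase, until $I=\ell^{2/3}$.}
We argue up to the first failure of the bounds
\begin{align}
t\le\ell^{3/2+\nu},\quad\|\Pi(\theta-\theta_-)\|\le\ell^{-1/2+\nu},\quad|\zeta|\le\ell^{-1/3+\nu},\quad\|\psi-v\|\le\ell^{-1/3},
\label{eq:boot1}
\end{align}
and improve each of them. Let $\mathfrak r$ stand for any term that is $\Ot(\ell^{-1/2-10\nu})$.

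By \eqref{eq:pyth}, $|v^\top p|\lesssim\ell^{-1/2}$ and $\Pi p=\mathfrak r$. Expanding $a=(\theta+p)/\|\theta+p\|$ gives $\|y\|\lesssim\ell^{-1/2+\nu}$ and $|z|\lesssim\ell^{-1/3+\nu}$. So $sKa-G$ is negligible by \eqref{eq:Ka}, and
\[
|p^\top a|\lesssim|z|\ell^{-1/2}+(a^\top Ka)^{1/2}=\mathfrak r .
\]
Second-order terms in $\theta+p-\theta_-$ are also $\mathfrak r$. Substituting $v^\top a=z-(\psi-v)^\top(u+y)$ into $v^\top(\theta+p)=\|\theta+p\|\,v^\top a$ gives
\begin{align}
\zeta+v^\top p=P(z-\psi^\top u)+\mathfrak r .
\label{eq:zeta-z}
\end{align}
Linearizing \eqref{eq:flow} therefore gives
\[
h=gz+E+\mathfrak r,\qquad E:=e(\theta_-)+\nabla e^\top\Pi(\theta-\theta_-)-g\,\psi^\top u ,
\]
where $|E(t_-)|\lesssim\ell^{-1/2}$. By \eqref{eq:split},
\[
\dot E=h\,\nabla e^\top\big(Ka+z(\psi-v)/S\big)+gz\,u^\top Ka .
\]
The vector $sz(\psi-v)/S$ is negligible. Hence \eqref{eq:rest} implies
\begin{align}
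s\dot E=-kE+k'gz+\mathfrak r,\qquad|k-1|\le4\nu,\quad|k'|\le5\nu,
\label{eq:E}
\end{align}
for some functions $k,k'$ of time.

Integrate $\frac{d}{dt}(sE^2/2)=sE\dot E+E^2/2$, and apply the Cauchy--Schwarz inequality. This yields
\[
\Big(\int E^2\Big)^{1/2}\le11\nu|g|\sqrt I+\Ot(\ell^{1/4}).
\]
Since $\zeta=\int hz/S$ and $\|\dot\psi\|\lesssim|z|/s$, we obtain
\begin{align}
\Big|\zeta-\frac{gI}\ell\Big|\le\frac{|g|I}{10\,\ell}+\Ot(\ell^{-3/4}\sqrt I),\qquad\|\psi-v\|\lesssim\ell^{-3/4}\sqrt I .
\label{eq:riccati}
\end{align}
This improves the last two bounds in \eqref{eq:boot1}.

By \eqref{eq:zeta-z} and \eqref{eq:riccati}, there is a level $I_0\approx\ell^{1/2}$ above which both $z/g$ and $\zeta/g$ lie in $[I/(2\ell),2I/\ell]$. Since $S\ge\lambda_{\min}$, \eqref{eq:excite} shows that $I$ reaches $I_0$ by a time $\Ot(\ell^{3/2})$. After that, $\dot I=z^2\gtrsim I^2/\ell^2$, so the phase ends within a further time $\Ot(\ell^2/I_0)$. Thus $t\lesssim\ell^{3/2}$, which improves the first bound. Moreover,
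\[
\int|z|\le\sqrt{tI_0}+\int_{I\ge I_0}\frac{dI}{|z|}\lesssim\ell .
\]
Gr\"onwall's inequality in \eqref{eq:E} now gives $s|E|\lesssim\ell$, and so $\int|h|\lesssim\ell$. By \eqref{eq:split},
\[
\|\Pi(\theta-\theta_-)\|+\|\psi-v\|\lesssim\int\frac{|h|+|z|}s\lesssim\ell^{-1/2}.
\]
This improves the remaining bound. During this phase, $a-u$ is negligible and $\int\|a-u\|^2\le\ell$.

\step{Step 2. The fast phase, until $S=\ell^{1+\nu}$.}
Let $J=\min\{1,I/\ell\}$, so that $J\ge\ell^{-1/3}$. We argue up to the first failure of
\begin{align}
J/10\le\zeta/g\le3,\qquad\|\Pi(\theta-\theta_-)\|+\|\psi-v\|\le\ell^{-\nu}J .
\label{eq:boot2}
\end{align}
Up to errors $\Ot(\ell^{-\nu}J)$, we have $z=\zeta/\|\theta_-+\zeta v\|$ and $h=e(\theta_-+\zeta v)$. The identity $\|\theta\|e(\theta)=\kappa a^{\star\top}\theta-2\beta\|\theta\|-\|\theta\|^2$ and \eqref{eq:rest} give
\begin{align}
\begin{gathered}
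\|\theta_-+\zeta v\|\,e(\theta_-+\zeta v)=\zeta F(\zeta)+\Ot(\ell^{-1/2}),\\
F(\zeta):=g-\zeta-\frac{2\beta\zeta}{P+\sqrt{P^2+\zeta^2}} .
\end{gathered}
\label{eq:F}
\end{align}
The error remains $\Ot(\ell^{-1/2})$ after differentiating in $\zeta$. Consequently,
\[
\frac{d\zeta}{d\log S}=\frac hz=F(\zeta)+\Ot(\ell^{-\nu}).
\]
Here $F(0)=g$ and $F'=-1-\beta+\Ocal(X^2)$. So $F$ has a root $\zeta_*=g/(1+\beta)+\Ocal(X^3)$, as stated in the lemma. The distance $|\zeta-\zeta_*|$ decays at least like $S^{-0.9}$, up to a negligible error. While $\zeta/g\le1/2$, this ratio grows at a rate of at least $0.4$ in $\log S$. Thus $J/5\le\zeta/g\le2$, which improves the first part of \eqref{eq:boot2}.

In this phase, $|z|\approx J$ and $|h|+\|y\|\lesssim J$. Since $dt=dI/z^2$, the phase lasts $\Ot(\ell^{4/3})$. Over it, $\int J\lesssim\ell^{1+\nu}$ and $\int J^2\lesssim I$. By \eqref{eq:Ka}, $\|Ka\|\lesssim1/s+J\ell^{-1-50\nu}$, so
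\[
\int(|h|+|z|)\|Ka\|\lesssim\ell^{-1/2+\nu}+I\ell^{-1-50\nu}\lesssim\ell^{-10\nu}J .
\]
We also have $\Pi\dot\theta=hKa+(\psi-v)\dot\zeta$ and $\int|\dot\zeta|\lesssim1$. This improves the second part of \eqref{eq:boot2}.

At the end of the phase, $\zeta-\zeta_*$ and $e(\theta)$ are negligible. By \eqref{eq:F}, the ratio in \eqref{eq:land} equals $F'(\zeta_*)$ up to a negligible error. So the fit has landed. The bounds on $a-u$ follow from $\|a-u\|=\Ocal(|\zeta|)$.
\end{proof}

\begin{lemma}[Pause]\label{lem:pause}
On $\mathcal G$, suppose the fit has landed at time $t_+$. There is a time $t'\approx L^{3/2}$ such that $\theta-\theta_+$ and $a-u_+$ are negligible on $[t_+,t']$. With $u'=\theta(t')/\|\theta(t')\|$,
\[
|e(\theta(t'))|\lesssim L^{-1/2},\qquad
\int_{t_+}^{t'}\|a-u'\|^2\lesssim\ell^{1+\nu},\qquad
t'V(t')^{-1}u'=(1+o(1))\frac v{v^\top u_+}+o(1).
\]
\end{lemma}
\begin{proof}
At time $t_+$, let $s_1=1/(u_+^\top V^{-1}u_+)$ and $G_1=s_1V^{-1}u_+$. By \eqref{eq:split} and \eqref{eq:land}, the vector $G_1-v/(v^\top u_+)$ is negligible, and
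\[
s_1\approx\ell^{1+\nu}\le L^{1-39\nu}.
\]
Put $s=s_1+t-t_+$ and $\mu=\min\{s,L\}$. Integrals now start at $t_+$. Define $M=\int(s\|\dot\theta\|+\|p\|)$. Choose a large constant $C_2$ and a much larger one $C_1$. Let $t'$ be the time at which $s=L^{3/2}/(\log L)^{C_1}$. We argue up to $t'$ or the first failure of
\begin{align}
\|\theta-\theta_+\|\le(\log L)^{-C_2},\qquad M\le\mu(\log L)^{-C_2}.
\label{eq:boot3}
\end{align}

Split a vector $\phi$ as in \eqref{eq:pyth} at time $t_+$. Since $|\psi(t_+)^\top a|\gtrsim1$, we have $\|\phi\|^2\lesssim(\phi^\top a)^2+\|\phi_\perp\|^2$. On the other hand,
\[
\|\phi\|_V^2\ge S(t_+)(v^\top\phi)^2+L\|\phi_\perp\|^2+\int(\phi^\top a)^2 .
\]
Thus $\lambda_{\min}\gtrsim\mu$ and $\|p\|\lesssim\mu^{-1/2}$.

For $r\le t$, the distance $\|a(r)-a(t)\|$ is at most a constant times $\|p(r)\|+\|p(t)\|+\int_r^t\|\dot\theta\|$. Therefore
\[
VG_1=s_1u_++\int a\,(a^\top G_1)=\tilde s\,a(t)+\Ot(M+s\mu^{-1/2}),
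\]
where $\tilde s:=s_1+\int a^\top G_1=(1+o(1))s$. Multiplying by $V^{-1}$ gives
\begin{align}
\tilde s\,V^{-1}a=G_1+\Ot(M/\mu+s\mu^{-3/2})=G_1+o(1).
\label{eq:gain}
\end{align}
The same holds with $\theta/\|\theta\|$ in place of $a$.

By \eqref{eq:flow}, \eqref{eq:land} and \eqref{eq:gain}, we have $s\dot e=-kh$ with $|k-1|\le2\nu$. Also, $h=e+\Ot(\mu^{-1/2})$ and $s\|\dot\theta\|\lesssim|h|$. Integrating gives
\[
|e|+s\|\dot\theta\|\lesssim|e(\theta_+)|(s_1/s)^{1-2\nu}+\mu^{-1/2},
\qquad
M\lesssim|e(\theta_+)|s_1^{1-2\nu}s^{2\nu}+s\mu^{-1/2}.
\]
Hence $\theta-\theta_+$ is negligible. Since $s_1^{1-2\nu}s^{2\nu}\le\mu$ for $s\le L^{3/2}$, the ratio $M/\mu$ is at most a negligible term plus $\Ot(s\mu^{-3/2})$. The powers of the logarithm hidden here do not depend on $C_1$ or $C_2$. So both bounds in \eqref{eq:boot3} improve, and they hold until $t'$.

The first and third conclusions now follow from the bound on $e$ and from \eqref{eq:gain}. For the second, integrate the square of $\|a-u'\|\lesssim(s_1/s)^{1-2\nu}+\mu^{-1/2}$. The result is $\Ot(s_1+L^{1/2})$, and $L\le t_++\lambda\lesssim\ell^{3/2}$.
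\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offset}]
We construct landing times $T_k$, with a rest time in each epoch $(T_{k-1},T_k]$. Let $\theta_k$, $u_k$, $\ell_k$ and $v_k$ be the quantities at that rest time, and let $X_k=\|\theta_k-a^\star\|$. Fix a small $X_*>0$ and then a large $\tau$. We maintain the following statements.
\begin{enumerate}
\item[(I1)] $\log T_k=(1+o(1))\,\omega^k\log\tau$, uniformly in $k$ as $\tau\to\infty$, and $\ell_k\approx T_{k-n+1}$.
\item[(I2)] Over epoch $k$, $\int\|a-u_k\|^2\lesssim\ell_k^{1+\nu}$.
\item[(I3)] The vectors $v_{k-n+1},\dots,v_{k-1},a^\star$ are orthonormal up to $\Ocal(X_k)$. For each of these $v_j$, we have $|v_j^\top(\theta_k-a^\star)|\asymp X_k\asymp X_*|q|^{k/(n-1)}$.
\end{enumerate}

\step{Step 1. Starting the cycle.}
Fix an orthonormal basis of the orthogonal complement of $a^\star$. Let $u_{2-n}$ be the unit vector near $a^\star$ whose coordinates in this basis all equal $X_*$. Set $\theta_{2-n}=f(u_{2-n})u_{2-n}$.

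For $j=2-n,\dots,0$, let $v_j$ be the normalized projection of the next basis vector onto the orthogonal complement of $\theta_{2-n},\dots,\theta_j$. Let $\theta_{j+1}=\theta_j+\zeta_*v_j$, where $\zeta_*$ is the root of the corresponding $F$. Here \eqref{eq:F} holds without error, so $e(\theta_j)=0$ for all $j\le1$. By orthogonality, $\theta_1^\top u_j=\|\theta_j\|=f(u_j)$. Each step multiplies one coordinate by $q$, up to $\Ocal(X_*^2)$. Hence (I3) holds for $k=1$.

Let $T_j=\lceil\tau^{\omega^j}\rceil$ for $1-n\le j\le0$, and let $\ell_0=T_{1-n}$. Consider the sequence that plays $u_{2-n}$ until time $T_{2-n}$ and $u_j$ in each later epoch $j\le0$, except that its last $\lceil\ell_0^{1+\nu}\rceil$ actions are $u_1$. All its mean rewards agree with $\theta_1$. So $\theta(T_0)-\theta_1=-\lambda V^{-1}\theta_1$, which is negligible. With $v=v_0$, we have
\[
1/\|K\|\approx T_{2-n},\qquad v^\top Vv\approx\ell_0^{1+\nu},\qquad\|Vv\|\lesssim\ell_0^{1+\nu}.
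\]
Thus the fit has landed at $T_0$.

These conclusions persist in a neighborhood of the action sequence. The actions of TS have full support after every history. So, with positive probability, the first $T_0$ actions lie in this neighborhood and $\xi_{T_0}^2\le\sum_{t\le T_0}\varepsilon_t^2\le1$. We intersect this event with $\mathcal G$.

\step{Step 2. Each landing leads to a rest.}
Suppose the fit has landed at $T_{k-1}$ and (I3) holds at the landing point. Let $t'$ be the time given by Lemma~\ref{lem:pause}, and set $\theta_k=\theta(t')$.

By (I3) and Lemma~\ref{lem:jump}, the last $n-1$ increments of the fit are nearly orthogonal to each other and to $a^\star$, and their lengths are of order $X_k$. So the matrix with columns $u_{k-n+1},\dots,u_k$ has smallest singular value at least $cX_k\gtrsim1$. By (I1), (I2) and Lemma~\ref{lem:pause}, $V(t')$ is within a constant factor of
\[
t'u_ku_k^\top+\sum_{j=k-n+1}^{k-1}T_ju_ju_j^\top .
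\]
Indeed, the older rounds and the deviations within epochs contribute only $\Ot(T_{k-n}^{1+\nu})$. The eigenvalues of $V(t')$ are therefore $T_{k-n+1},\dots,T_{k-1},t'$, up to logarithmic factors. The same comparison at time $T_{k-1}$, restricted to the complement of $v_{k-1}$, gives $L\approx T_{k-n+1}$. Hence
\[
\ell_k\approx L\approx T_{k-n+1},\qquad t'\approx\ell_k^{3/2}.
\]
The second smallest eigenvalue is $\ell_k^{\omega+o(1)}\ge\ell_k^{1+50\nu}$.

Since $v_k^\top V(t')v_k=\ell_k$, the vector $v_k$ is orthogonal to $u_{k-n+2},\dots,u_k$ up to negligible errors. It is then also orthogonal to $v_{k-n+2},\dots,v_{k-1}$ up to negligible errors. By (I3),
\begin{align}
v_k=\pm v_{k-n+1}+\Ocal(X_k),\qquad v_k^\top a^\star=-v_k^\top(\theta_k-a^\star)+\text{negligible}.
\label{eq:frame}
\end{align}
In particular, $|v_k^\top a^\star|\asymp X_k$.

Lemma~\ref{lem:pause} gives the bound on $e$ in \eqref{eq:rest}. It also gives $|v_k^\top u_k|=\ell_k|v_k^\top V^{-1}u_k|\lesssim\ell_k^{-1/2}$ and, with $\Pi$ now defined by $v_k$,
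\[
s_0=(1+o(1))t',\qquad G=(1+o(1))\frac{\Pi v_{k-1}}{v_{k-1}^\top u_k}+o(1).
\]
If $n\ge3$, then $\Pi v_{k-1}-v_{k-1}$ is negligible, and \eqref{eq:land} gives $|\nabla e^\top G+1|\le3\nu$. If $n=2$, then $G-u_k$ is negligible and $\nabla e(\theta_k)^\top u_k=-1$. In both cases the fit is at rest at $t'$. Lemma~\ref{lem:jump} supplies the next landing time $T_k$, together with (I2).

The hidden powers of the logarithm do not accumulate over the cycles. Those in \eqref{eq:rest} depend only on the bounds for $\|p\|_V$ and $1/X_k$, which are uniform in $k$. All other inherited estimates are used with a polynomial margin.

\step{Step 3. Solving the recursion.}
We have shown that
\[
\log T_k=\tfrac32\log T_{k-n+1}+\Ocal(\log\log T_k).
\]
After division by $\omega^k$, the errors sum to $\Ocal(\log\log\tau)$. Since $\omega^{n-1}=3/2$, this preserves (I1).

By Lemma~\ref{lem:jump} and \eqref{eq:frame}, the $n-1$ absolute coordinates in (I3) evolve as
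\[
(x_1,x_2,\dots,x_{n-1})\mapsto(x_2,\dots,x_{n-1},|q|x_1)+\Ocal(X_k^2).
\]
The coordinate along $a^\star$ is $\Ocal(X_k^2)$, because $e(\theta_k)$ is negligible. The relative errors are $\Ocal(X_k)$ and sum to $\Ocal(X_*)$. For small $X_*$, this preserves (I3). The cycle therefore continues forever.

In epoch $k$, the regret per round is $\Ocal(X_k^2)$. Outside the fast phases, it is of exact order $X_k^2$, and the fast phases occupy a vanishing fraction of the rounds. Hence $a_t\to a^\star$, and $\Reg(T)\asymp TX_k^2$ for $T$ in epoch $k$. Finally, $\log T\asymp(3/2)^{k/(n-1)}$ and $X_k^2\asymp|q|^{2k/(n-1)}$. These give $X_k^2\asymp(\log T)^{-\gamma}$.
\end{proof}

\section{Conclusions}

With an exact linear model on the sphere, self-correction makes optimism unnecessary. We have shown that this conclusion does not survive arbitrarily small modeling errors. In every dimension, a radius of order $\sqrt{\log\log t}$ is both necessary and sufficient for a self-correcting policy to keep $\Ot(\sqrt T)$ regret with high probability under a small constant level of gap-adjusted misspecification. At this radius, the confidence ellipsoid is valid at all times. For design, the remedy is inexpensive, since such a radius grows much more slowly than the usual $\sqrt{\log t}$.

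Our negative results are asymptotic. The event constructed in Theorem~\ref{thm:offset} has a very small probability, and we have not shown that a constant offset causes failure with probability one. The almost sure failure in Theorem~\ref{thm:necessary} uses a reward with local maxima. We have also not optimized the dependence of $\alpha_0$ on the dimension, or the constant in the threshold.

The authors of \cite{gbb} propose to carry optimism-agnostic design over to linear quadratic control and Markov decision processes. Models in those settings are seldom exact, so it is natural to ask whether the same threshold governs them.

\end{document}
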